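\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Prob}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\title{A short proof of the tail estimate for empirical processes
of dependent Gaussian variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Huo and Shimizu gave a polynomial bound for the tail of
$\sup_{f\in F}|\widehat{P_n}(f)-\E[\widehat{P_n}(f)]|$ when the sample is
Gaussian with arbitrary correlations. We prove their theorem by two applications
of the Cauchy--Schwarz inequality, without Hermite polynomials or chaining. The
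proof gives more: it bounds the second moment of the supremum, with the same
constant. Finally, we recover their convergence rate for indicators, with a
smaller logarithmic factor.
\end{abstract}

\section{Introduction}

A central question about empirical averages is how far they can deviate from
their means, uniformly over a family $F$ of functions. For an i.i.d.\ sample and
a family that is not too large, exponential inequalities and chaining give
\[
\E\sup_{f\in F}|\widehat{P_n}(f)-\E[\widehat{P_n}(f)]|=O(n^{-1/2});
\]
see \cite{tala}. For a Gaussian sample with correlations $\rho_{ij}$, the role of
$n^{-1/2}$ passes to $r_n=\sqrt{\Delta_n}/n$, where
$\Delta_n=\sum_{i,j\le n}|\rho_{ij}|$.

In this setting, Hou \cite[Theorem 3]{hou} bounded the expectation above by
$16r_n^{2/3}$ for the indicators of half-lines. The main theorem of Huo and
Shimizu \cite[Theorem 4.2]{hs} treats a general compact family. It states that
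\[
\Prob\Big(\sup_{f\in F}|\widehat{P_n}(f)-\E[\widehat{P_n}(f)]|\ge\lambda\Big)
\le C_1^2C_2\frac{\Delta_n}{\lambda^2n^2},
\]
with explicit constants built from nets in $F$. For indicators, their Lemma 5.2
then gives the order $r_n(\log(1/r_n))^{3/2}$.

Both papers proceed in two stages. The variance of one average is bounded by a
Hermite expansion, which requires the orthogonality relations for correlated
pairs and the completeness of the Hermite system. The supremum is then bounded by
chaining: each function is written as a telescoping sum along nets, the links are
counted, the largest link is estimated at every level, and these estimates are
added. The largest link is controlled by a union bound in \cite{hs}. In
\cite{hou} it is controlled by a sum of squares, as in Pisier's entropy bound
\cite{pisier}, and this is the shortest earlier method that we know.

In this paper, each stage is replaced by one use of the Cauchy--Schwarz
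inequality. For the variance, the correlation $c(\rho)$ of $f(X)$ and $f(Y)$,
where $(X,Y)$ is a Gaussian pair with correlation $\rho$, satisfies
$c(\rho)^2\le c(\rho^2)$. For Lipschitz $f$ this forces $|c(\rho)|\le|\rho|$, and
no special functions are needed. For the supremum, we use a fact that chaining
ignores: the process is linear in $f$. Once the nets are orthonormalized, a single
sum of squares dominates the process on all of $F$. There are no links to count
and no maxima to estimate.

Both devices have precedents. The bound $|c(\rho)|\le|\rho|$ is Gebelein's
inequality \cite{geb}. Our proof of it is a direct form of the known principle
that a reversible Markov operator which contracts Lipschitz constants has a
spectral gap \cite{oll}; the use of Cauchy--Schwarz for such a purpose goes back
at least to Lax \cite{lax}. Expansion in an orthonormal basis followed by
Cauchy--Schwarz is a classical way to treat ellipsoids and classes of smooth
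functions \cite{dud}, \cite[Chapter 8]{rio}, and passing from a net to its span is
the usual comparison of entropy numbers with Kolmogorov widths; see, for example,
\cite{carl}. Our contribution is to observe that these elementary devices prove
the theorem of \cite{hs} for every compact family, with no loss in the constants.

\section{Notations}

Let $X_1,X_2,\dots$ be centered and jointly Gaussian with a common positive
variance. After rescaling, each $X_i$ has the standard Gaussian law $\gamma$, with
distribution function $\Phi$. We write $\langle\cdot,\cdot\rangle$, $\|\cdot\|$
and $d$ for the inner product, norm and distance of the real space $L^2(\gamma)$.

\begin{definition}[Centered Empirical Process]
For $f\in L^2(\gamma)$, put
\[
\widehat{P_n}(f)=\frac1n\sum_{i=1}^nf(X_i),\qquad
Z(f)=\widehat{P_n}(f)-\E[\widehat{P_n}(f)].
\]
Following \cite{hs}, we call $\E\sup_{f\in F}|Z(f)|$ the \emph{size} of the
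process on $F$.
\end{definition}

An element of $L^2(\gamma)$ determines $Z(f)$ only almost surely. As usual, a
supremum of such variables therefore means the essential supremum, the least
random variable that dominates each of them almost surely. It is the ordinary
supremum when $F$ is countable or the process is separable, as it is for
indicators.

\begin{definition}[Dependence Measure]
With $\rho_{ij}=\E[X_iX_j]$, put
\[
\Delta_n=\sum_{i,j=1}^n|\rho_{ij}|,\qquad r_n=\frac{\sqrt{\Delta_n}}{n}\in(0,1].
\]
\end{definition}

The absolute values appear in \cite{hou}. They are not printed in \cite{hs}, but
must be understood there: if $n=2$ and $X_2=-X_1$, the signed sum is zero, while
$Z(f)=X_1^2-1$ for $f(x)=x^2-1$.

\begin{definition}[Entropy Numbers]
For a nonempty compact set $F\subset L^2(\gamma)$ and $j\ge1$, put
\[
e_j=\min_{f_1,\dots,f_j\in F}\ \sup_{f\in F}d(f,\{f_1,\dots,f_j\}).
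\]
This is the minimum of a continuous function on the compact set $F^j$.
\end{definition}

\section{A Property of Gaussian Pairs}

The Gaussian assumption enters only through the following inequality. Its short
proof is given in the appendix.

\begin{theorem}[Gebelein]\label{geb}
Let $X,Y$ be jointly Gaussian standard variables with correlation $\rho$. Then,
for every $f\in L^2(\gamma)$,
\[
|\Cov(f(X),f(Y))|\le|\rho|\Var f(X).
\]
\end{theorem}

Summing over the pairs $(X_i,X_j)$ gives
\begin{equation}\label{var}
\E Z(f)^2\le r_n^2\|f\|^2\qquad\text{for all }f\in L^2(\gamma).
\end{equation}

\section{Main Theorem}

We first bound the supremum in terms of approximation by subspaces.

\begin{lemma}\label{sub}
Let $\{0\}=V_0\subset V_1\subset\cdots$ be finite-dimensional subspaces of
$L^2(\gamma)$, and let $F$ lie in the closure of their union. Let $q_k>0$ be such
that
\[
A=\sup_{f\in F}\sum_{k\ge0}q_k^2\,d(f,V_k)^2,\qquad
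B=\sum_{k\ge0}\frac{\dim V_{k+1}-\dim V_k}{q_k^2}
\]
are finite. Then $\E\sup_{f\in F}Z(f)^2\le AB\,r_n^2$.
\end{lemma}

\begin{proof}
Let $U_k$ be an orthonormal basis of $V_{k+1}\cap V_k^\perp$, and put
\[
W=\sum_{k\ge0}q_k^{-2}\sum_{u\in U_k}Z(u)^2 .
\]
By \eqref{var}, $\E W\le Br_n^2$. Fix $f\in F$ and let $f_m$ be its orthogonal
projection on $V_m$. Since $U_k\perp V_k$, Bessel's inequality gives
$\sum_{u\in U_k}\langle f,u\rangle^2\le d(f,V_k)^2$. Hence, by linearity and
Cauchy--Schwarz,
\[
Z(f_m)^2=\Big(\sum_{k<m}\sum_{u\in U_k}q_k\langle f,u\rangle\cdot
\frac{Z(u)}{q_k}\Big)^2\le AW .
\]
By \eqref{var}, $Z(f_m)\to Z(f)$ in mean square, so $Z(f)^2\le AW$ almost surely.
The right side does not depend on $f$, and the lemma follows.
\end{proof}

The theorem of Huo and Shimizu is the case in which the subspaces are spanned by
nets. The constants below are the ones defined in their proof.

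\begin{theorem}\label{main}
Let $F\subset L^2(\gamma)$ be compact, and let
$\{0\}=\pi_0\subset\pi_1\subset\cdots$ be finite subsets of $F$ with
$\card\pi_k=J_k$. Let $\pi_k(f)$ be a point of $\pi_k$ nearest to $f$, and let
$N_k$ count the distinct pairs $(\pi_{k+1}(f),\pi_k(f))$, $f\in F$. For a
non-decreasing sequence $q_k>0$, put
\[
C_1=2\sum_{k\ge0}q_ke_{J_k},\qquad C_2=\sum_{k\ge0}\frac{N_k}{q_k^2}.
\]
Then
\begin{equation}\label{mom}
\E\sup_{f\in F}Z(f)^2\le C_1^2C_2\frac{\Delta_n}{n^2},
\end{equation}
and consequently, for every $\lambda>0$,
\begin{equation}\label{tail}
\Prob\Big(\sup_{f\in F}|\widehat{P_n}(f)-\E[\widehat{P_n}(f)]|\ge\lambda\Big)
\le C_1^2C_2\frac{\Delta_n}{\lambda^2n^2}.
\end{equation}
\end{theorem}

\begin{proof}
We may assume that $C_1$ and $C_2$ are finite. Then $e_{J_k}\to0$, because
$q_k\ge q_0$. For $k\ge1$, choose a set $T_k\subset F$ of at most $J_k$ points
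attaining $e_{J_k}$, and put $V_k=\spn(T_1\cup\dots\cup T_k)$ and $V_0=\{0\}$.

For $f\in F$ we have $d(f,V_k)\le e_{J_k}$ when $k\ge1$, and
$d(f,V_0)\le2e_1=2e_{J_0}$ since $0\in F$. Thus $F$ lies in the closure of
$\bigcup_kV_k$, and $A\le C_1^2$. Also
\[
\dim V_{k+1}-\dim V_k\le J_{k+1}\le N_k,
\]
since $\pi_{k+1}(f)=f$ for $f\in\pi_{k+1}$. Thus $B\le C_2$. Lemma \ref{sub} gives
\eqref{mom}, and Markov's inequality gives \eqref{tail}.
\end{proof}

\begin{corol}
The size of the process on $F$ is at most $C_1\sqrt{C_2}\,\sqrt{\Delta_n}/n$.
\end{corol}

\begin{proof}
Apply Jensen's inequality to \eqref{mom}.
\end{proof}

This is half the bound of \cite[Corollary 4.3]{hs}. The further hypothesis
$d(f,\pi_k)\to0$ of \cite{hs} was not needed, nor was any optimality of the given
nets $\pi_k$.

Lemma \ref{sub} can be much stronger than the chaining bound. If $F$ is the unit
ball of a $D$-dimensional subspace, taking $V_1=V_2=\cdots$ to be that subspace
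gives $AB=D$. On the other hand, $e_1=1$, so if $C_1<\infty$ there is a $k$ with
$e_{J_k}>\frac12\ge e_{J_{k+1}}$. Comparing volumes gives $J_{k+1}\ge2^D$, and so
$C_1^2C_2\ge4e_{J_k}^2J_{k+1}>2^D$.

\section{Upper Bound for Indicators}

We now apply the same lemma to the centered indicators of half-lines, written as
$f_t(x)=1_{\{\Phi(x)\le t\}}-t$ for $0\le t\le1$. The computation is the classical
dyadic one of Rademacher and Menshov; see \cite[Chapter 7]{rio} for its use with
mixing sequences.

\begin{theorem}\label{ind}
For every $n\ge1$,
\[
\Big(\E\sup_{0\le t\le1}Z(f_t)^2\Big)^{1/2}
\le\frac{r_n}{2}\Big(3+\log_2\frac1{r_n}\Big).
\]
\end{theorem}

\begin{proof}
Let $m=\lceil\log_2(1/r_n)\rceil$ and $F=\{f_{i2^{-m}}:0\le i\le2^m\}$. For
$k\le m$, let $V_k$ consist of the mean-zero functions that are constant on each
of the $2^k$ cells $\{x:(i-1)2^{-k}<\Phi(x)\le i2^{-k}\}$, and put $V_k=V_m$ for
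$k>m$. Then $F\subset V_m$, and $\dim V_k=2^k-1$ for $k\le m$.

For $k<m$, the function $f_t$ is non-constant on at most one cell. This cell has
measure $2^{-k}$, and the conditional variance of $f_t$ on it is at most
$\frac14$. Averaging over cells therefore gives $d(f_t,V_k)^2\le2^{-k}/4$. With
$q_k^2=2^k$ we get $A\le m/4$ and $B=m$, so Lemma \ref{sub} yields
\[
\Big(\E\max_{f\in F}Z(f)^2\Big)^{1/2}\le\frac{mr_n}{2}.
\]
Since $t\mapsto Z(f_t)+t$ is non-decreasing, comparison with the two neighboring
grid points gives $|Z(f_t)|\le\max_{f\in F}|Z(f)|+2^{-m}$ for all $t$. The result
follows from $2^{-m}\le r_n$ and $m\le1+\log_2(1/r_n)$.
\end{proof}

In particular, if $r_n\to0$, the size is $o(r_n^{\varepsilon})$ for every
$0<\varepsilon<1$, which is \cite[Theorem 5.3]{hs}. If $\Delta_n=O(n)$, the size
is $O(n^{-1/2}\log n)$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{geb}]
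Both sides are continuous in $f\in L^2(\gamma)$, and Lipschitz functions are
dense. After centering and scaling, we may thus assume that $f$ is $L$-Lipschitz
with mean $0$ and norm $1$. Write $c(\rho)=\E[f(X)f(Y)]$, as a function of the
correlation $\rho\in[-1,1]$.

Take independent standard Gaussian variables $X,G,G'$, and put
\[
Y=\rho X+\sqrt{1-\rho^2}\,G,\qquad Y'=\rho X+\sqrt{1-\rho^2}\,G',
\]
and $g(x)=\E f(\rho x+\sqrt{1-\rho^2}\,G)$. The pairs $(X,Y)$ and $(Y,Y')$ have
correlations $\rho$ and $\rho^2$, so conditioning on $X$ gives
$c(\rho)=\langle f,g\rangle$ and $c(\rho^2)=\|g\|^2$. Moreover, $g$ has mean $0$
and is $L|\rho|$-Lipschitz. By Cauchy--Schwarz,
\[
c(\rho)^2\le c(\rho^2)=\Var g(X)\le\E\big(g(X)-g(0)\big)^2\le L^2\rho^2 .
\]
Hence $c(0)=0$, and $M=\sup_{0<|\rho|\le1}|c(\rho)/\rho|$ is finite. Dividing the
first inequality by $\rho^2$ gives $M^2\le M$. Therefore $M\le1$.
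\end{proof}

\end{document}
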